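# A short proof of roundoff stability for Markov chains under drift and minorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the stationary distribution of a weak Feller Markov chain is stable under small roundoff error. We assume a geometric drift function with uniformly continuous logarithm, and a small set which survives rounding, as every one-step small set does. The proof rests on one inequality for signed measures and uses no convergence theorem for Markov chains. We recover three theorems of Roberts, Rosenthal and Schwartz (1995), two of them under an added hypothesis, and show by example that those two are false as printed.

## 1. Introduction.

A computer running a Markov chain Monte Carlo algorithm rounds the state at every step, so it does not simulate quite the chain that was designed. Roberts, Rosenthal and Schwartz (1995), cited below as RRS, asked whether the simulated chain still has nearly the right stationary distribution. In their model, $P$ is a Markov kernel on a separable metric space $\mathcal X$, the map $h:\mathcal X\to\mathcal X$ is a measurable *roundoff function*, and the simulated chain has kernel

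$$\widetilde P(x,A)=P(x,h^{-1}(A)).\tag{1}$$

The size of the error is $M_h=\sup_x \operatorname{dist}(x,h(x))$.

We shall impose two conditions on a kernel $Q$. The first is the *drift condition*

$$QV\le(1-\beta)V+b\mathbf 1_C,\tag{2}$$

where $V:\mathcal X\to[1,\infty)$ and $C\subseteq\mathcal X$ are measurable, $0<\beta<1$ and $0<b<\infty$. The second is that $C$ be *small*: for some integer $m\ge1$, some $\eta>0$ and some probability measure $\nu$,

$$Q^m(x,\cdot)\ge\eta\,\nu(\cdot),\qquad x\in C.\tag{3}$$

A family of kernels is *simultaneously geometrically ergodic* if its members satisfy (2) and (3) with the same $V,C,\beta,b,m,\eta$; the measure $\nu$ may vary. (RRS also require irreducibility, which is automatic by Lemma 4. Despite the name, periodic chains are allowed.) A single kernel is *geometrically ergodic* if, from almost every starting point under its stationary distribution, it converges to that distribution in total variation at a common geometric rate.

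The main result of RRS is their Theorem 11. It concerns a strong Feller, geometrically ergodic $P$ satisfying (2) and (3) with $\log V$ Lipschitz, and irreducible roundings $P_k$ with $M_{h_k}\to0$. It asserts that the $P_k$ are eventually simultaneously geometrically ergodic, and that their stationary distributions converge weakly to that of $P$. Their Theorem 9 is a total variation counterpart, and their Theorem 7 asserts that small roundings remain geometrically ergodic.

Theorems 7 and 11 of RRS cannot be proved as printed, because they are false (Section 2). One reason is that rounding can destroy (3) when $m\ge2$. Write $\nu_h(A)=\nu(h^{-1}(A))$, and call $C$ *stably small* for $P$ if there are $m,\eta,\nu$ such that

$$\widetilde P^{\,m}(x,\cdot)\ge\eta\,\nu_h(\cdot),\qquad x\in C,\tag{4}$$

whenever $M_h$ is sufficiently small. The proof of RRS Lemma 3(b) takes this to hold for every small set. It does hold when $m=1$. We prove the following.

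* RRS Theorem 9 holds as stated, even without its assumption that $V$ is bounded on $C$ (Theorem 5).
* RRS Theorem 11 holds when $C$ is stably small, and so in full when $m=1$. For any $m$, its second conclusion holds whenever its first does. Weak Feller continuity and uniform continuity of $\log V$ suffice (Theorem 8).
* RRS Theorem 7 holds when $C$ is stably small and $P$ is weak Feller, with a rate uniform in $h$. Without the Feller property, the only further obstruction is periodicity (Theorem 10).

RRS use splitting and regeneration times. The shortest alternative we know is to show that an averaged kernel has a large small set, prove that it contracts a suitably weighted norm (Hairer and Mattingly, 2011, Theorems 3.4 and 3.1; Cañizo and Mischler, 2021), and then compare the chains over a finite time (as in RRS, or Shardlow and Stuart, 2000). Ferré, Hervé and Ledoux (2013) and Rudolf and Schweizer (2018) obtain quantitative bounds, starting from ergodicity of $P$ and a norm bound on the perturbation.

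Our proof of Theorems 5 and 8 needs no regeneration, aperiodicity, enlarged small set or contraction. We instead make quantitative the classical proof of uniqueness by Jordan decomposition (see e.g. Attali, 2026, Corollary 12). If a signed measure of total mass zero is nearly invariant, then (2) forces both its parts to charge $C$, and (3) then forces them to cancel. The resulting inequality, Lemma 3, is dual to known bounds for Poisson's equation (Glynn and Meyn, 1996; Glynn, Lin and Liu, 2025), so what we contribute is its direct proof and its use here. Beyond basic measure theory, we quote only the portmanteau theorem.

Section 2 gives the counterexamples. Sections 3 and 4 contain the whole proof of the main theorem. Section 5 treats geometric rates, and Section 6 gives a criterion for (4) when $m\ge2$. All our comments on RRS refer to the 1995 report. A revised version, in which the proof of Theorem 9 was simplified, appeared in 1998; we have not checked its proofs.

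## 2. Two examples in which rounding does harm.

Our first example meets every hypothesis of RRS Theorem 11 and violates both conclusions.

**Proposition 1.** *There is a strong Feller, geometrically ergodic $P$ on a closed subset of $\mathbf R$, satisfying (2) and (3) with $V\equiv1$ and $m=2$, and there are roundoff functions with $M_{h_k}\to0$, with the following properties. Each rounded chain $P_k$ is irreducible and has a unique stationary distribution $\pi_k$. The $\pi_k$ do not converge weakly to the stationary distribution $\pi$ of $P$, and no tail of $(P_k)$ is simultaneously geometrically ergodic.*

**Proof.** Let $\mathcal X=\{0\}\cup\{n,\ n+\frac1n: n\ge2\}$. The chain moves from $n$ to $n+\frac1n$, and from $n+\frac1n$ to $0$. From $0$ it stays put with probability $\frac12$, and moves to $n+\frac1n$ with probability $2^{-n}$.

Every point is isolated, so $P$ is strong Feller. Also $P^2(x,\{0\})\ge\frac12$ for all $x$. Hence (2) and (3) hold with $C=\mathcal X$, the chain is uniformly ergodic, and $\pi(\{0\})\ge\frac12$.

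For $k\ge 2$, let $h_k$ send $k+\frac1k$ to $k$ and fix every other point, so that $M_{h_k}=1/k$. Under $P_k$ the state $k$ is absorbing, and $P_k^3(x,\{k\})\ge2^{-k}$ for all $x$. Thus $P_k$ is $\delta_k$-irreducible and $\pi_k=\delta_k$. Since $\mathbf 1_{\{0\}}$ is continuous, $\pi_k\not\Rightarrow\pi$. The last assertion now follows from Theorem 8(b) below. ∎

RRS Theorem 7 makes no continuity assumption on $P$. It therefore fails even for $m=1$ and ordinary rounding.

**Proposition 2.** *There is a geometrically ergodic $P$ on a compact subset of $\mathbf R$, satisfying (2) and (3) with $m=1$ and $\log V$ Lipschitz, such that for every positive integer $k$, rounding down to a multiple of $1/k$ gives an irreducible chain which is not geometrically ergodic.*

**Proof.** Let $\mathcal X=[0,1]\cup\{2\}$, and let $C$ consist of $2$ and the irrationals in $[0,1]$. Let $P(x,\cdot)$ be uniform on $[0,1]$ for $x\in C$, and let $P(x,\cdot)=\delta_2$ otherwise. Then $P^2(x,\cdot)$ is uniform on $[0,1]$ for every $x$. Condition (3) holds with $m=1$. Condition (2) holds with $V=2$ on $[0,1]$, $V(2)=1$, $\beta=\frac12$ and $b=2$.

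After its first step, the rounded chain alternates between $2$ and the rationals in $[0,1]$. It is therefore $\delta_2$-irreducible with period two. ∎

## 3. Nearly stationary measures.

For a finite signed measure $\mu=\mu^+-\mu^-$, put $\|\mu\|=|\mu|(\mathcal X)$ and $\|\mu\|_V=|\mu|(V)$. Markov kernels do not increase $\|\cdot\|$. If $\mu^+Q^n$ and $\mu^-Q^n$ both dominate $c\nu$, for a probability measure $\nu$, then that common part cancels, and

$$\|\mu Q^n\|\le\|\mu\|-2c.\tag{5}$$

The following inequality is the heart of the proof.

**Lemma 3.** *Let $Q$ satisfy (2) and (3), and put $K=(2+bm/\eta)/\beta$. If $\mu(\mathcal X)=0$ and $\|\mu\|_V<\infty$, then*
$$\|\mu\|\le K\,\|\mu-\mu Q\|_V .$$

**Proof.** Put $e=\mu-\mu Q$ and $c=\mu^+(C)$. Replacing $\mu$ by $-\mu$ if necessary, we may assume $c\le\mu^-(C)$. By (3), both $\mu^+Q^m$ and $\mu^-Q^m$ dominate $\eta c\,\nu$. So (5) gives

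$$2\eta c\ \le\ \|\mu\|-\|\mu Q^m\|\ \le\ \|\mu-\mu Q^m\|\ \le\ m\|e\|.$$

Next, $\mu=\mu Q+e$ is at most the positive measure $\mu^+Q+|e|$, and hence $\mu^+\le\mu^+Q+|e|$. Integrating $V$ and using (2), we get

$$\beta\,\mu^+(V)\ \le\ bc+\|e\|_V .$$

Since $\|\mu\|=2\mu^+(\mathcal X)\le2\mu^+(V)$ and $\|e\|\le\|e\|_V$, the two displays give the result. ∎

Time averages are nearly invariant whether or not the chain is periodic, so the lemma applies to them. Write $A_n=\frac1n\sum_{j=0}^{n-1}Q^j$ and $B=b/\beta$. Iterating (2) gives

$$Q^jV\le(1-\beta)^jV+B.\tag{6}$$

**Lemma 4.** *Let $Q$ satisfy (2) and (3). Then $Q$ has a unique stationary distribution $\pi_Q$, it is $\pi_Q$-irreducible, and*

$$\|A_n(x,\cdot)-\pi_Q\|\le K\,\frac{2V(x)+B}{n},\qquad x\in\mathcal X,\ n\ge1.\tag{7}$$

*Moreover, for each probability measure $\pi$ there are numbers $\epsilon_n\to0$, depending only on $\pi,V,K,B$, such that for all measurable $f$ with $|f|\le1$,*

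$$|\pi_Q f-\pi f|\ \le\ \epsilon_n+\max_{j<n}|\pi Q^jf-\pi f|.\tag{8}$$

**Proof.** We have $A_n-A_nQ=(I-Q^n)/n$. So Lemma 3 and (6) give

$$\|A_n(x,\cdot)-A_l(y,\cdot)\|\le K\Big(\frac{2V(x)+B}{n}+\frac{2V(y)+B}{l}\Big).$$

Hence $A_l(y,\cdot)$ is Cauchy in total variation. Its limit $\pi_Q$ is stationary, since $\|A_l(y,\cdot)-A_lQ(y,\cdot)\|\le2/l$. Letting $l\to\infty$ gives (7), which implies irreducibility.

Integrating against $\pi$ gives $|\pi A_nf-\pi_Qf|\le\epsilon_n$, where $\epsilon_n=\int\min\{2,K(2V+B)/n\}\,d\pi$. This tends to $0$ by bounded convergence, and (8) follows. Taking $\pi$ stationary in (8) proves uniqueness. ∎

Inequality (8) holds with the same $\epsilon_n$ throughout a simultaneously geometrically ergodic family. It thus reduces the comparison of stationary distributions to a fixed number of steps. As a first application we obtain RRS Theorem 9, in which the metric plays no part.

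**Theorem 5.** *Let $P_1,P_2,\dots$ be simultaneously geometrically ergodic, with stationary distributions $\pi_k$. Let $P$ be a kernel with stationary distribution $\pi$, and suppose that $\|P_k(x,\cdot)-P(x,\cdot)\|\to0$ for every $x$. Then $\|\pi_k-\pi\|\to0$.*

**Proof.** For any measurable $f_k$ with $|f_k|\le1$, bounded convergence gives $\pi(P_kf_k-Pf_k)\to0$. Since $\pi P=\pi$, this says that $\|\pi P_k-\pi\|\to0$. Now $\|\pi P_k^j-\pi\|\le j\|\pi P_k-\pi\|$, so (8) gives $\limsup_k\|\pi_k-\pi\|\le\epsilon_n$ for every $n$. ∎

## 4. Stationary distributions under roundoff.

We need two simple facts about (1), both consequences of $\widetilde Pf=P(f\circ h)$. The argument for the first is that of RRS (Proposition 6 and Lemma 3).

**Lemma 6.** *(a) If $P$ satisfies (2) and $\log V$ is uniformly continuous, then for sufficiently small $M_h$, the kernel $\widetilde P$ satisfies (2) with the same $V$ and $C$, and with constants $\beta/2$ and $2b$.*

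*(b) If $P$ satisfies (3) with $m=1$, then $C$ is stably small.*

**Proof.** For small $M_h$ we have $V\circ h\le(1+\beta/2)V$. Hence $\widetilde PV\le(1+\beta/2)PV\le(1-\beta/2)V+2b\mathbf 1_C$, which is (a). For (b), evaluate (3) on $h^{-1}(A)$. ∎

Recall that $P$ is *weak Feller* if it maps bounded continuous functions to continuous functions. By the portmanteau theorem (Billingsley, 1999, Theorem 2.1), weak convergence $\mu_k\Rightarrow\mu$ may be tested on bounded uniformly continuous functions, and it implies $\liminf\mu_k(U)\ge\mu(U)$ for open $U$. From now on $P_k$ denotes the rounding of $P$ by $h_k$.

**Lemma 7.** *If $P$ is weak Feller, $M_{h_k}\to0$ and $\mu_k\Rightarrow\mu$, then $\mu_kP_k^j\Rightarrow\mu P^j$ for each $j$.*

**Proof.** By induction it is enough to take $j=1$. For bounded uniformly continuous $f$,

$$|\mu_kP_kf-\mu Pf|\le\sup|f\circ h_k-f|+|\mu_k(Pf)-\mu(Pf)|\longrightarrow0.\qquad∎$$

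We can now prove the main theorem.

**Theorem 8.** *Let $P$ be a Markov kernel with stationary distribution $\pi$, and let $M_{h_k}\to0$.*

*(a) Suppose $P$ satisfies (2), with $\log V$ uniformly continuous and $C$ stably small (for instance, small with $m=1$). Then the $P_k$, for $k$ large, are irreducible and simultaneously geometrically ergodic.*

*(b) Suppose $P$ is weak Feller and the $P_k$, for $k$ large, are simultaneously geometrically ergodic, with any drift function and small set. Then their stationary distributions satisfy $\pi_k\Rightarrow\pi$.*

**Proof.** In (a), the common drift condition is Lemma 6(a), the common minorization is (4), and irreducibility comes from Lemma 4.

In (b), Lemma 7 gives $\pi P_k^j\Rightarrow\pi P^j=\pi$ for each $j$. So for continuous $f$ with $|f|\le1$, inequality (8) gives $\limsup_k|\pi_kf-\pi f|\le\epsilon_n$ for every $n$. ∎

**Remark.** Neither ergodicity of $P$ nor irreducibility of the $P_k$ was assumed. By Proposition 1, "stably small" cannot be replaced by "small".

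## 5. Geometric rates under roundoff.

It remains to treat the assertion of RRS Theorem 7 that each $\widetilde P$ converges geometrically. Here periodicity matters. Nothing in this section was needed for Theorem 8.

Let $Q$ satisfy (2) and (3). Since $V\ge1$, we have $Q^{j+1}V\le Q^jV-\beta+bQ^j\mathbf 1_C$. Summing over $j<T$ gives

$$A_T(x,C)\ \ge\ \frac1b\Big(\beta-\frac{V(x)}{T}\Big).\tag{9}$$

Letting $T\to\infty$ and using (7), we get $\pi_Q(C)\ge\beta/b$. Then $\pi_Q=\pi_QQ^m\ge\eta\,\pi_Q(C)\,\nu$, so $\nu\ll\pi_Q$. Consequently, if $Q$ is geometrically ergodic, then

$$\nu Q^if\to\pi_Qf\qquad\text{for all bounded measurable }f.\tag{10}$$

Similarly, (6) and (7) give $\pi_Q(\min(V,L))\le B$ for every $L$, so $\pi_Q(V)\le B$.

The weighted norm in the next proof is due to Hairer and Mattingly (2011), and we use it on signed measures as Cañizo and Mischler (2021) do. Inequality (9) lets us work directly with the given set $C$.

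**Lemma 9.** *Let $Q$ satisfy (2) and (3), and put $T=\lceil8b/\beta^3\rceil$. Suppose that $\nu Q^i(C)\ge a>0$ for $J\le i<J+T$. Then*

$$\|Q^n(x,\cdot)-\pi_Q\|_V\le R\,V(x)\rho^n,\qquad x\in\mathcal X,\ n\ge0,$$

*where $R<\infty$ and $\rho<1$ depend only on $\beta,b,m,\eta,a,J$.*

**Proof.** Put $N=J+T-1+2m$ and $\kappa=\eta^2a/b$. For $0\le j<T$, write $N=j+m+i+m$, so that $J\le i<J+T$. Using (3) twice gives $Q^N(x,\cdot)\ge\eta^2a\,Q^j(x,C)\,\nu$. Averaging over $j$ and using (9),

$$Q^N(x,\cdot)\ge\kappa\big(\beta-V(x)/T\big)\,\nu,\qquad x\in\mathcal X.$$

Let $\mu(\mathcal X)=0$ and $\|\mu\|_V<\infty$. Then $\mu^+Q^N$ and $\mu^-Q^N$ both dominate $c\nu$, where $c=\kappa(\beta\|\mu\|/2-\|\mu\|_V/T)$. By (5), which is trivial if $c<0$, and by (6),

$$\|\mu Q^N\|\le(1-\kappa\beta)\|\mu\|+\frac{2\kappa}{T}\|\mu\|_V,\qquad
\|\mu Q^N\|_V\le B\|\mu\|+(1-\beta)\|\mu\|_V .$$

Take $\gamma=\kappa\beta^2/(2b)$, so that $\gamma B=\kappa\beta/2$ and $2\kappa/T\le\gamma\beta/2$. Then $Q^N$ multiplies $\|\mu\|+\gamma\|\mu\|_V$ by at most $1-\frac12\beta\min(\kappa,1)$. By (6), any power of $Q$ multiplies $\|\mu\|_V$ by at most $1+B$. Apply these bounds to $\mu=\delta_x-\pi_Q$, for which $\|\mu\|_V\le(1+B)V(x)$. ∎

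**Theorem 10.** *Let $P$ satisfy (2), with $\log V$ uniformly continuous and $C$ stably small, and let $\nu$ be as in (4). There is $\delta>0$ such that the kernels $\widetilde P$ with $M_h<\delta$ are simultaneously geometrically ergodic, and the following hold.*

*(a) Such a $\widetilde P$ is geometrically ergodic if and only if it is aperiodic, in the sense that $\nu_h\widetilde P^{\,i}(C)>0$ for all large $i$.*

*(b) If $P$ is weak Feller and geometrically ergodic, then all these $\widetilde P$ are geometrically ergodic. Their stationary distributions $\widetilde\pi$ satisfy $\|\widetilde P^{\,n}(x,\cdot)-\widetilde\pi\|_V\le R\,V(x)\rho^n$ for all $x$ and $n$, with $R<\infty$ and $\rho<1$ independent of $h$.*

**Proof.** Simultaneous geometric ergodicity follows from Lemma 6(a) and (4). In (a), sufficiency is Lemma 9. Necessity follows from (10), since $\widetilde\pi(C)>0$.

For (b), note first that $P$ itself satisfies (3) with this $\nu$, by taking $h$ to be the identity in (4). Let $\pi=\pi_P$, and let $U=\{PV>(1-\beta)V\}\subseteq C$. This set is open, because $V$ is continuous and $PV=\sup_LP(\min(V,L))$ is lower semicontinuous. Also (2) and (3) hold for $P$ with $U$ in place of $C$, so $\pi(U)\ge\beta/b$. By (10) there is $J$ such that $\nu P^i(U)>a:=\beta/(2b)$ for all $i\ge J$.

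Let $T$ be the integer of Lemma 9 for the constants $\beta/2$ and $2b$. If $M_{h_k}\to0$, then $\nu_{h_k}\Rightarrow\nu$, so Lemma 7 gives $\liminf_k\nu_{h_k}P_k^i(U)>a$ for each $i\ge J$. Hence, after reducing $\delta$, we have $\nu_h\widetilde P^{\,i}(C)\ge a$ for $J\le i<J+T$ whenever $M_h<\delta$. Lemma 9 now applies, with constants independent of $h$. ∎

## 6. Small sets of higher order.

In applications the set $C$ is often bounded, but small only for some $m\ge2$. The following criterion brings many such chains within Theorems 8 and 10.

**Proposition 11.** *Let $P$ be weak Feller and geometrically ergodic, with stationary distribution $\pi$. Let it satisfy (2) and (3), where $C$ has compact closure. Suppose there is an open set $W$ with $\pi(W)>0$, such that $P(x,\cdot)\ge\eta'\nu'$ on $W$ for some $\eta'>0$ and some probability measure $\nu'$. Then $C$ is stably small.*

**Proof.** Choose a continuous $f$ with $0\le f\le\mathbf 1_W$ and $\pi f>0$. On $C$ we have $P^{m+i}f\ge\eta\,\nu P^if$, and the right side tends to $\eta\,\pi f$ by (10). So there are $l$ and $c>0$ with $P^lf\ge2c$ on $C$. By continuity the same holds on the closure of $C$.

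We claim that $\widetilde P^{\,l}f\ge c$ on $C$ for all sufficiently small $M_h$. If not, there are $h_k$ with $M_{h_k}\to0$ and points $x_k\in C$ with $P_k^lf(x_k)<c$. Along a subsequence, $x_k$ converges to some $x$ in the closure of $C$. Lemma 7 then gives $P^lf(x)\le c$, a contradiction.

Hence $\widetilde P^{\,l+1}(x,\cdot)\ge\widetilde P^{\,l}(x,W)\,\eta'\nu'_h\ge c\,\eta'\nu'_h$ for $x\in C$, which is (4). ∎

**Remark.** On $\mathbf R^d$, a suitable $W$ exists whenever $P(x,dy)\ge p(x,y)\,dy$, where $p\ge0$ is jointly lower semicontinuous and $p(x_0,y_0)>0$ for some $x_0$ in the support of $\pi$ and some $y_0$. Indeed, $p$ is then bounded away from zero on a product of balls about $x_0$ and $y_0$.

## REFERENCES

J.-G. Attali (2026), One-sided transfer and absorbing structure for Markov kernels. arXiv:2601.04900.

P. Billingsley (1999), Convergence of probability measures, 2nd ed. Wiley, New York.

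J.A. Cañizo and S. Mischler (2021), Harris-type results on geometric and subgeometric convergence to equilibrium for stochastic semigroups. arXiv:2110.09650.

D. Ferré, L. Hervé and J. Ledoux (2013), Regular perturbation of $V$-geometrically ergodic Markov chains. J. Appl. Prob. **50**, 184–194.

P.W. Glynn, N. Lin and Y. Liu (2025), Computable bounds on the solution to Poisson's equation for general Harris chains. arXiv:2504.01703.

P.W. Glynn and S.P. Meyn (1996), A Liapounov bound for solutions of the Poisson equation. Ann. Prob. **24**, 916–931.

M. Hairer and J.C. Mattingly (2011), Yet another look at Harris' ergodic theorem for Markov chains. Seminar on Stochastic Analysis, Random Fields and Applications VI, Progr. Prob. **63**, 109–117.

G.O. Roberts, J.S. Rosenthal and P.O. Schwartz (1995), Convergence properties of perturbed Markov chains. Tech. Rep. 9515, Dept. of Statistics, University of Toronto. Revised version in J. Appl. Prob. **35** (1998), 1–11.

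D. Rudolf and N. Schweizer (2018), Perturbation theory for Markov chains via Wasserstein distance. Bernoulli **24**, 2610–2639.

T. Shardlow and A.M. Stuart (2000), A perturbation theory for ergodic Markov chains and application to numerical approximations. SIAM J. Numer. Anal. **37**, 1120–1137.
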